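# An elementary proof of the central limit theorem for Latin hypercube sampling with dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aistleitner, Hofer and Tichy proved that Latin hypercube sampling with dependence (LHSD) gives an asymptotically normal estimator of $\mathbb E[f(U^1,\dots,U^d)]$, provided the copula has continuous partial derivatives and $f$ is right-continuous with bounded Hardy–Krause variation. We give a short proof of this theorem in full generality, including the formula for the limit variance. A counting inequality and one variance estimate reduce it to the central limit theorem for bounded i.i.d. real random variables. Neither a functional limit theorem nor any result on sample quantiles is needed.

## 1 Introduction

This note concerns the computation of $\mathbb E[f(U)]$ by simulation, where $U=(U^1,\dots,U^d)$ has uniform marginals and copula $C$. The Monte Carlo estimator averages $f$ over independent copies of $U$. *Latin hypercube sampling with dependence* (LHSD), which goes back to Stein (1987), first uses ranks to stratify each coordinate of the sample. The resulting points are dependent, so the classical central limit theorem does not apply to them directly. Asymptotic normality was established for $d=2$ by Packham and Schmidt (2010), building on Fermanian et al. (2004), and for general $d$ by Aistleitner et al. (2012, Theorems 3.1 and 3.2).

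The proof of Aistleitner et al. rests on the weak convergence of the empirical copula process (Tsukahara, 2005), Zaremba's multivariate integration by parts, and an inequality of Leonov. The shortest later route known to us combines Segers (2012, Proposition 3.1) with the integration by parts of Radulović et al. (2017). It still needs the multivariate Donsker theorem and Kiefer's theorem on the quantile process. The delta method of Bücher and Volgushev (2013) and the weaker topologies of Bücher et al. (2014) also start from a functional limit theorem for the empirical process.

Our purpose is to remove this machinery. The LHSD error is an integral of the errors made on boxes anchored at the origin. By dominated convergence it is enough to treat one box at a time, in $L^1$. For a single box, we compare the LHSD sample with the original sample on finitely many *non-random* nearby boxes, where computing a variance suffices. Apart from textbook facts, the only result we quote is that $f$ defines a signed measure, which is already needed to state the theorem.

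Several ingredients are borrowed. The linear approximation $G_n$ below is that of Stute (1984), and Lemma 3.1 is an empirical form of the familiar Lipschitz property of copulas. Variance estimates at fixed shifts of order $n^{-1/2}$ are the idea behind the proof of Bahadur's representation by Ghosh (1971). The passage to a finite set of shifts is akin to Le Cam's discretisation (van der Vaart, 1998, Section 5.7). Aistleitner and Dick (2015) used the signed measure of $f$ in a similar way to prove a Koksma–Hlawka inequality. Our contribution is to join these ideas through the pathwise inequality (7), which supplies both the convergence and the domination.

Section 2 fixes notation and represents $f$ by indicators of boxes. Section 3 contains the proof, followed by remarks on the limit variance and on the smoothness assumption.

## 2 Preliminaries

We begin with the sampling scheme and the class of integrands. For $x,u\in\mathbb R^d$ we put $|x|=\sum_j|x^j|$, and we write $x<u$ if $x^j<u^j$ for every $j$.

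### 2.1 Latin hypercube sampling with dependence

Let $U_1,U_2,\dots$ be independent copies of $U$. After discarding a null set, we may assume that for each $j$ the numbers $U_1^j,U_2^j,\dots$ are distinct and lie in $(0,1)$. Let $r^j_{i,n}$ be the rank of $U_i^j$ among $U_1^j,\dots,U_n^j$. The LHSD points $V_{i,n}$, $1\le i\le n$, have coordinates

$$
V^j_{i,n}=\frac{r^j_{i,n}-1+\eta^j_{i,n}}{n},\qquad j=1,\dots,d. \tag{1}
$$

Here the $\eta^j_{i,n}$ are arbitrary random variables with values in $[0,1]$, which may depend on each other and on the sample. The LHSD estimator is $\frac1n\sum_{i=1}^n f(V_{i,n})$.

### 2.2 Functions of bounded variation

The Hardy–Krause variation of $f:[0,1]^d\to\mathbb R$ is the sum of the Vitali variations of its restrictions to the faces of dimensions $1,\dots,d$ that contain $(1,\dots,1)$. We use it only through the following statement (Aistleitner and Dick, 2015, Theorem 3(a)).

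**Proposition 2.1.** *If $f$ is right-continuous and has bounded Hardy–Krause variation, then there is a finite signed Borel measure $\nu$ on $[0,1]^d$ with $f(x)=\nu([0,x])$ for all $x\in[0,1]^d$.*

In particular, such an $f$ is bounded. As in Aistleitner et al. (2012), put $\widehat f=f\cdot\mathbf 1_{[0,1)^d}$. All integrals below are over $[0,1]^d$.

**Lemma 2.1.** *For $f$ as in Proposition 2.1, $\widehat f$ is the distribution function of a finite signed measure $d\widehat f$, and*

$$
\widehat f(x)=(-1)^d\int\mathbf 1_{\{x<u\}}\,d\widehat f(u),\qquad x\in[0,1]^d. \tag{2}
$$

**Proof.** Let $\mu=\int\bigotimes_{j=1}^d(\delta_{t^j}-\delta_1)\,d\nu(t)$, where $\delta$ denotes a unit point mass. The $j$-th factor gives mass $\mathbf 1_{\{t^j\le x^j<1\}}$ to $[0,x^j]$ and the opposite mass to $(x^j,1]$. Multiplying over $j$ and integrating over $t$, we get $\mu([0,x])=\widehat f(x)$ and $\mu(\{u:x<u\})=(-1)^d\widehat f(x)$. $\square$

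## 3 Central limit theorem and limit variance

We first treat a single box and then integrate by means of (2). For $u\in[0,1]^d$ and $t\in[0,1]$ let

$$
\overline C_n(u)=\frac1n\sum_{i=1}^n\mathbf 1_{\{V_{i,n}<u\}},\qquad
F_n(u)=\frac1n\sum_{i=1}^n\mathbf 1_{\{U_i<u\}},\qquad
F_n^j(t)=\frac1n\sum_{i=1}^n\mathbf 1_{\{U^j_i<t\}}.
$$

**Lemma 3.1.** *For all $u,s\in[0,1]^d$,*

$$
|\overline C_n(u)-F_n(s)|\le\sum_{j=1}^d|F_n^j(s^j)-u^j|+\frac dn .
$$

**Proof.** Let $I_j=\{i\le n:V^j_{i,n}<u^j\}$ and $J_j=\{i\le n:U_i^j<s^j\}$. When the indices are ordered by $r^j_{i,n}$, both sets are initial segments, so one contains the other. Hence

$$
\Bigl|\#\bigcap_j I_j-\#\bigcap_j J_j\Bigr|\le\sum_j\#(I_j\triangle J_j)=\sum_j|\#I_j-\#J_j|.
$$

Now $\#J_j=nF_n^j(s^j)$, and $|\#I_j-nu^j|\le1$ by (1). Divide by $n$. $\square$

Since the marginals are continuous, $\mathbb P(U<u)=C(u)$. Define the centred sums

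$$
B_n(u)=\sqrt n\,\bigl(F_n(u)-C(u)\bigr),\qquad
B_n^j(t)=\sqrt n\,\bigl(F^j_n(t)-t\bigr)=B_n(1,\dots,1,t,1,\dots,1).
$$

The indicators of $\{U<s\}$ and $\{U<u\}$ can differ only if some $U^j$ lies between $s^j$ and $u^j$. Therefore

$$
\mathbb E\bigl[(B_n(s)-B_n(u))^2\bigr]=\operatorname{Var}\bigl(\mathbf 1_{\{U<s\}}-\mathbf 1_{\{U<u\}}\bigr)\le|s-u|. \tag{3}
$$

This applies in particular to the increments of $B_n^j$. As $B_n^j(0)=B_n^j(1)=0$, it also gives $\mathbb E[B_n^j(t)^2]\le1$.

From now on, assume that $C$ has continuous partial derivatives $\partial_jC$. They take values in $[0,1]$, because a copula is non-decreasing and $1$-Lipschitz in each variable. Put

$$
G_n(u)=B_n(u)-\sum_{j=1}^d\partial_jC(u)B_n^j(u^j)=\frac1{\sqrt n}\sum_{i=1}^n\varphi_u(U_i), \tag{4}
$$

where

$$
\varphi_u(x)=\mathbf 1_{\{x<u\}}-C(u)-\sum_{j=1}^d\partial_jC(u)\bigl(\mathbf 1_{\{x^j<u^j\}}-u^j\bigr).
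$$

To state the limit in its usual form, let $B_C$ be a jointly measurable centred Gaussian field with covariance $C(u\wedge v)-C(u)C(v)$, where $\wedge$ is the componentwise minimum. Set

$$
G_C(u)=B_C(u)-\sum_{j=1}^d\partial_jC(u)B_C(1,\dots,1,u^j,1,\dots,1).
$$

The field $u\mapsto\mathbf 1_{\{U<u\}}-C(u)$ has the same covariance as $B_C$, so

$$
\mathbb E[\varphi_u(U)\varphi_v(U)]=\mathbb E[G_C(u)G_C(v)]. \tag{5}
$$

The next proposition is the main step.

**Proposition 3.1.** *Let $R_n(u)=\sqrt n\,(\overline C_n(u)-C(u))-G_n(u)$. For every $u\in[0,1]^d$,*

$$
\sup_n\mathbb E|R_n(u)|\le3d\qquad\text{and}\qquad\lim_{n\to\infty}\mathbb E|R_n(u)|=0 .
$$

**Proof.** Fix $u$, and put $a=(\partial_jC(u))_{j\le d}$ and $Z_n=(B_n^j(u^j))_{j\le d}$. Then $\mathbb E|Z_n|^2\le d^2$, and $Z_n$ lies in the subspace

$$
L=\{h\in\mathbb R^d:\ h^j=0\text{ whenever }u^j\in\{0,1\}\}.
$$

Take a non-random $h\in L$ and set $s=u-h/\sqrt n$. This point lies in $[0,1]^d$ for all large $n$, and for all $n$ if $h=0$. By the definitions,

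$$
\begin{aligned}
R_n(u)={}&\sqrt n\,\bigl(\overline C_n(u)-F_n(s)\bigr)+a\cdot(Z_n-h)\\
&+\bigl(B_n(s)-B_n(u)\bigr)+\bigl(\sqrt n\,(C(s)-C(u))+a\cdot h\bigr).
\end{aligned}\tag{6}
$$

We bound the first term by Lemma 3.1, noting that

$$
\sqrt n\,\bigl(F_n^j(s^j)-u^j\bigr)=(Z_n^j-h^j)+\bigl(B_n^j(s^j)-B_n^j(u^j)\bigr).
$$

Since $a\in[0,1]^d$, it follows from (6) that

$$
|R_n(u)|\le2\,|Z_n-h|+\rho_n(h), \tag{7}
$$

where

$$
\rho_n(h)=|B_n(s)-B_n(u)|+\sum_{j=1}^d|B_n^j(s^j)-B_n^j(u^j)|+\bigl|\sqrt n\,(C(s)-C(u))+a\cdot h\bigr|+\frac d{\sqrt n}.
$$

As $\rho_n(0)=d/\sqrt n$, the choice $h=0$ proves the first assertion. Moreover, $\mathbb E\rho_n(h)\to0$ for each fixed $h\in L$, by (3) and the differentiability of $C$ at $u$.

Given $\varepsilon>0$, choose a finite set $H\subset L$ containing $0$ such that every $z\in L$ with $|z|\le1/\varepsilon$ is within distance $\varepsilon$ of $H$. Then $\min_{h\in H}|z-h|\le\varepsilon(1+|z|^2)$ for all $z\in L$, since for $|z|>1/\varepsilon$ we may take $h=0$. For large $n$, inequality (7) holds for all $h\in H$ simultaneously, and its left side does not depend on $h$. Using the point of $H$ nearest to $Z_n$, we obtain

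$$
|R_n(u)|\le2\varepsilon\,(1+|Z_n|^2)+\sum_{h\in H}\rho_n(h). \tag{8}
$$

Thus $\limsup_n\mathbb E|R_n(u)|\le2\varepsilon(1+d^2)$, and $\varepsilon$ was arbitrary. $\square$

We can now prove Theorem 3.2 of Aistleitner et al. (2012). Their Theorem 3.1, on the normalised ranks $r^j_{i,n}/n$, is the special case $\eta^j_{i,n}=1$.

**Theorem 3.1.** *Suppose that $C$ has continuous partial derivatives and that $f:[0,1]^d\to\mathbb R$ is right-continuous with bounded Hardy–Krause variation. Then, for every choice of the $\eta^j_{i,n}$,*

$$
T_n:=\frac1{\sqrt n}\sum_{i=1}^n\bigl(f(V_{i,n})-\mathbb E[f(U)]\bigr)\xrightarrow{\ \mathcal D\ }N(0,\sigma^2_{LHSD}),
$$

*where*

$$
\sigma^2_{LHSD}=\iint\mathbb E[G_C(u)G_C(v)]\,d\widehat f(u)\,d\widehat f(v). \tag{9}
$$

*The limit is the distribution of $\int G_C\,d\widehat f$.*

**Proof.** The equality $V^j_{i,n}=1$ forces $r^j_{i,n}=n$. Hence $f$ and $\widehat f$ differ at no more than $d$ of the points $V_{i,n}$. Also $f(U)=\widehat f(U)$ almost surely. So (2) and Fubini's theorem give

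$$
\Bigl|T_n-(-1)^d\int\sqrt n\,(\overline C_n-C)\,d\widehat f\Bigr|\le\frac{d\,\|f\|_\infty}{\sqrt n}.
$$

Put $g(x)=(-1)^d\int\varphi_u(x)\,d\widehat f(u)$, and let $|d\widehat f|$ be the total variation measure of $d\widehat f$. By (4), Proposition 3.1 and dominated convergence,

$$
\mathbb E\Bigl|T_n-\frac1{\sqrt n}\sum_{i=1}^ng(U_i)\Bigr|\le\frac{d\,\|f\|_\infty}{\sqrt n}+\int\mathbb E|R_n(u)|\;|d\widehat f|(u)\longrightarrow0. \tag{10}
$$

The variables $g(U_i)$ are i.i.d., bounded and centred. Their variance equals (9), by (5) and Fubini's theorem. The classical central limit theorem and Slutsky's lemma now give the convergence of $T_n$.

Finally, let $Y=\int G_C\,d\widehat f$. By Fubini's theorem, $Y$ is centred with variance (9), and it is orthogonal to every square-integrable variable that is orthogonal to all the $G_C(u)$. Therefore $Y$ lies in their closed linear span in $L^2$, and so it is Gaussian. $\square$

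**Remark 3.1.** By (2), $g(x)=\widehat f(x)-\mathbb E[f(U)]-\sum_jg_j(x^j)$, where

$$
g_j(t)=(-1)^d\int\partial_jC(u)\bigl(\mathbf 1_{\{t<u^j\}}-u^j\bigr)\,d\widehat f(u).
$$

Hence $\sigma^2_{LHSD}=\operatorname{Var}\bigl(f(U)-\sum_jg_j(U^j)\bigr)$, so that LHSD acts asymptotically like Monte Carlo with an additive control variate. Expanding this variance gives the comparison formula of Aistleitner et al. (2012, Proposition 3.3). Their sufficient condition for variance reduction is a separate statement, which we do not treat here.

**Remark 3.2.** The same proof gives the asymptotic mean squared error. The formula for the fourth central moment of the binomial distribution shows that $\mathbb E[B_n^j(t)^4]\le1$, whence $\mathbb E|Z_n|^4\le d^4$. Taking $L^2$ norms in (7) and (8) therefore proves Proposition 3.1 with the $L^2$ norm in place of the $L^1$ norm. By Minkowski's integral inequality, (10) then holds in $L^2$ as well. Thus the LHSD estimator has mean squared error $(\sigma^2_{LHSD}+o(1))/n$.

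**Remark 3.3.** Continuity of the partial derivatives was used only to make $C$ differentiable at $u$ along $L$. The theorem therefore remains true if, for $|d\widehat f|$-almost every $u$, the copula is differentiable at $u$ as a function of those coordinates with $0<u^j<1$. One sets $\partial_jC(u)=0$ for the other coordinates and at the exceptional points. This covers, in particular, all copulas satisfying Condition 2.1 of Segers (2012).

## References

C. Aistleitner and J. Dick. Functions of bounded variation, signed measures, and a general Koksma–Hlawka inequality. *Acta Arith.*, 167:143–171, 2015. arXiv:1406.0230.

C. Aistleitner, M. Hofer, and R. Tichy. A central limit theorem for Latin hypercube sampling with dependence and application to exotic basket option pricing. *Int. J. Theor. Appl. Finance*, 15(7), 2012. arXiv:1311.4698.

A. Bücher, J. Segers, and S. Volgushev. When uniform weak convergence fails: empirical processes for dependence functions and residuals via epi- and hypographs. *Ann. Statist.*, 42:1598–1634, 2014.

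A. Bücher and S. Volgushev. Empirical and sequential empirical copula processes under serial dependence. *J. Multivariate Anal.*, 119:61–70, 2013.

J.-D. Fermanian, D. Radulović, and M. Wegkamp. Weak convergence of empirical copula processes. *Bernoulli*, 10:847–860, 2004.

J. K. Ghosh. A new proof of the Bahadur representation of quantiles and an application. *Ann. Math. Statist.*, 42:1957–1961, 1971.

N. Packham and W. M. Schmidt. Latin hypercube sampling with dependence and applications in finance. *J. Comput. Finance*, 13(3):81–111, 2010.

D. Radulović, M. Wegkamp, and Y. Zhao. Weak convergence of empirical copula processes indexed by functions. *Bernoulli*, 23:3346–3384, 2017.

J. Segers. Asymptotics of empirical copula processes under non-restrictive smoothness assumptions. *Bernoulli*, 18:764–782, 2012.

M. Stein. Large sample properties of simulations using Latin hypercube sampling. *Technometrics*, 29:143–151, 1987.

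W. Stute. The oscillation behavior of empirical processes: the multivariate case. *Ann. Probab.*, 12:361–379, 1984.

H. Tsukahara. Semiparametric estimation in copula models. *Canad. J. Statist.*, 33:357–375, 2005.

A. W. van der Vaart. *Asymptotic Statistics*. Cambridge University Press, 1998.
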